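\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathbf i}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\bX}{\mathbf X}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Tensor decompositions without uniqueness:\\
long formats and approximate complex roots\\ in worst-case polynomial time}
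\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We decompose tensors in a regime where shortest decompositions are far from unique.
Consider complex tensors with one sufficiently long mode, for example of format $d\times d\times c$ with $c\ge d^2-\frac52d+2$.
We give a randomized algorithm that approximates \emph{every} such tensor to relative error $\e$ with a number of rank-one terms exactly equal to the generic rank.
Its expected running time is polynomial in the input length and $\log(1/\e)$.
Balanced formats such as $d\times d\times d$ are not covered.

The algorithm rests on a worst-case analysis of homotopy continuation, which also applies to general polynomial systems.
Given any $n$ homogeneous polynomials in $n+1$ variables, we find a point of the complex unit sphere at which all of them have modulus at most $\e$, again in expected time polynomial in the input length and $\log(1/\e)$.
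The earlier bounds that we know for this problem are exponential in $n$ or in $\log(1/\e)$.
The proof combines B\'ezout's theorem with the length--area method of complex analysis.
\end{abstract}

\tableofcontents

\section{Introduction}

To decompose a tensor is to write it as a sum of as few rank-one tensors as possible.
The problem is NP-hard \cite{Has90}, and efficient algorithms for special cases go hand in hand with uniqueness theorems.
This is true of simultaneous diagonalization, of the FOOBI algorithm and its extensions \cite{DCC07,JLV23}, and of recent algorithms for overcomplete $3$-tensors \cite{Koi24,KMW24,Siv26}.
Ma, Shi and Steurer \cite{MSS16} turned this connection into a general method: they solve polynomial systems for which a suitable sum-of-squares proof certifies that there are few solutions.
They also remarked that they knew of no natural setting in which decomposition is tractable and uniqueness fails.

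In this paper we give such a setting.
Take a $d\times d\times c$ tensor of rank $c$ with generic components, and let $S$ be the span of its $c$ slices.
Algorithms of FOOBI type look for the rank-one matrices in $S$.
They succeed in polynomial time for $c\le (d-1)^2/4$, where $S$ contains only the planted ones \cite{JLV23}.
At $c=(d-1)^2+1$ the situation is very different.
A generic subspace of this dimension contains $\binom{2d-2}{d-1}$ complex rank-one matrices up to scaling, so an algorithm that lists the solutions needs exponential time.

We show that this regime is tractable for all inputs, with no assumption of randomness, genericity or good conditioning.
Our tool is a counterpart to the theorem of \cite{MSS16} for systems with \emph{many} solutions.
A homotopy from a simple system to the given one has exponentially many solution paths, and B\'ezout's theorem bounds their total complexity.
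We prove that the share of a random path is small enough for the path to be followed in polynomial time.

\subsection{Results for tensor decomposition}

Fix $d_1,\dots,d_k\ge2$ and write
\[
V=\C^{d_1}\otimes\dots\otimes\C^{d_k},\qquad D=\dim V=d_1\cdots d_k,\qquad m=\sum\nolimits_{j=1}^k(d_j-1).
\]
The order $k$ need not be constant.
Inputs and outputs have rational real and imaginary parts, $\e\in(0,1)$ is a power of two, and running times count bit operations.
The algorithms in this introduction always return a correct answer.
Their expected running time is taken over their own coins, for a worst-case input.

\paragraph{Rank-one tensors in a subspace.}
The rank-one tensors form a projective variety of dimension $m$.
Hence every subspace of codimension at most $m$ contains one, and a generic subspace of larger codimension contains none.
Throughout the first range, we find an approximate basis that consists of rank-one tensors.

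\begin{theorem}\label{thm:subspace}
There is a randomized algorithm that, given $\e$ and a basis of a subspace $S\subseteq V$ of codimension at most $m$, outputs complex rank-one tensors $B_1,\dots,B_r$ with $r=\dim S$ such that
\[
\dist\bigl(v,\operatorname{span}\{B_1,\dots,B_r\}\bigr)\le\e\norm v\qquad\text{for all }v\in S.
\]
Its expected running time is polynomial in the input length and $\log(1/\e)$.
\end{theorem}

\paragraph{Tensors with one long mode.}
The \emph{generic rank} of a format is the rank of all complex tensors of that format outside some proper algebraic subset.

\begin{theorem}\label{thm:decomposition}
Let $r=\min\{D,\max\{c,D-m\}\}$.
There is a randomized algorithm that, given $\e$ and any tensor $T\in V\otimes\C^c$, outputs complex tensors $T_1,\dots,T_r$ of rank at most one with
\[
\norm{T-(T_1+\dots+T_r)}\le\e\norm T .
\]
Its expected running time is polynomial in the input length and $\log(1/\e)$.

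If $c>\frac{m}{m+1}D-m$, then $r$ is the generic rank.
In that case, for every $T$ outside a proper algebraic subset and all small enough $\e$, no shorter sum achieves this error.
\end{theorem}

The generic rank of such formats is classical (see \cite{CGG02}), and our contribution is the algorithm.
Some error must be allowed, since special tensors can have rank above the generic value.
That excess is at most a factor of two \cite{BT15}, and for $3$-tensors whose dimensions grow in fixed proportions it was recently shown to be of lower order \cite{BM26}.
Those results bound the length of exact decompositions, whereas we ask for the generic length itself, in polynomial time.
We prove Theorems~\ref{thm:subspace} and~\ref{thm:decomposition} in Section~\ref{sec:decomposition}.

\paragraph{Eigenvectors.}
For a $3$-tensor $T$, let $T(v,v)$ be the vector with coordinates $\sum_{j,l}T_{ijl}v_jv_l$.

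\begin{theorem}\label{thm:eigen}
There is a randomized algorithm that, given $\e$ and any $T\in(\C^d)^{\otimes3}$, outputs a nonzero $v\in\C^d$ with $\dist(T(v,v),\C v)\le\e\norm v^2$.
Its expected running time is polynomial in the input length and $\log(1/\e)$.
\end{theorem}

\paragraph{Limitations.}
We do not reach the generic rank of balanced formats such as $d\times d\times d$.
There the natural equations have solutions at infinity, made of terms that cancel, and we cannot keep a random path away from them.
Our outputs are complex even for real inputs, and the terms $T_i$ may be exponentially large.
The exponents in our running times are large and have not been optimized.

\subsection{Polynomial systems with many solutions}

The same analysis applies to arbitrary homogeneous systems that have one equation fewer than variables.
We assume that polynomials are given by arithmetic formulas with constants in $\Z[\ii]$, and that degrees are written in unary.
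This includes dense and sparse lists of coefficients.

\begin{theorem}\label{thm:forms}
There is a randomized algorithm that, given $\e$ and any homogeneous polynomials $f_1,\dots,f_n$ of degrees $e_1,\dots,e_n\ge1$ in $n+1$ variables, outputs a nonzero $v\in\C^{n+1}$ with
\[
\abs{f_i(v)}\le\e\norm v^{e_i}\qquad\text{for all }i\in[n].
\]
Its expected running time is polynomial in the input length and $\log(1/\e)$.
\end{theorem}

A point with small residual need not be close to a root.
If all roots are simple, then closeness costs only the logarithm of the condition number.

\begin{corollary}\label{cor:forward}
Suppose we are also given $\mu\ge1$ such that, at every root of unit length, the Jacobian matrix of $(f_1,\dots,f_n)$ has $n$-th singular value at least $1/\mu$.
Then we can find a point of projective space within angle $\e$ of a root, in expected time polynomial in the input length, $\log\mu$ and $\log(1/\e)$.
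\end{corollary}

Smale's 17th problem asks for a root of such a system in polynomial time \emph{on average} over Gaussian inputs.
Building on work of Shub and Smale \cite{SS94}, it was solved by Beltr\'an and Pardo \cite{BP11} with randomness and by Lairez \cite{Lai17} without.
Certain random structured inputs are treated in \cite{BCL23}.
The closest result to ours is due to B\"urgisser and Cucker \cite{BC11}.
They bound the expected cost by a polynomial in the dense input size times the square of a normalized version of $\mu$.
For inputs perturbed by Gaussian noise of size $\sigma$, the last factor becomes $1/\sigma$.
This solves the problem of Theorem~\ref{thm:forms} for dense systems in time polynomial in $1/\e$.
Algebraic methods such as Renegar's \cite{Ren89} depend mildly on $\e$ but are exponential in $n$.

Logarithmic bounds were known in two related settings.
Beltr\'an and Shub \cite{BS09} showed that there are homotopy paths whose length in the condition metric is logarithmic in $\mu$, but their construction uses the unknown root.
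Kim, Martens and Sutherland \cite{KMS18} proved logarithmic bounds for path lifting in one variable, on average over the starting point.

Aldi, Gharibian and Rudolph \cite{AGR24} defined a class of total search problems by asking for points of exponentially small residual in multihomogeneous systems.
Theorem~\ref{thm:forms} places the case of one group of variables in randomized polynomial time.
We make no claim about their whole class.
We prove Theorem~\ref{thm:forms}, Corollary~\ref{cor:forward} and Theorem~\ref{thm:eigen} in Section~\ref{sec:systems}.

\section{Techniques}

We use a standard homotopy \cite{MS87,SW05}.
Let $g$ be a system of the same degrees as $f$ that has the full B\'ezout number $\cB$ of roots, all of them explicit.
Consider
\[
g(x)+tKf(x)=0,
\]
where $K$ is a large integer and $t$ moves from $0$ to a random point $e^{\ii\theta}$ of the unit circle along a ray.
We follow \emph{one uniformly random} root of $g$.
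At the end of the path $f=-g/(Ke^{\ii\theta})$, so the normalized residual is proportional to $1/K$.
The task is to follow the path in time polynomial in $\log K$.

\subsection{A random path is short}

All paths lie on one algebraic curve $\Gamma$.
Let $q$ be a rational function of polynomially bounded degree.
By B\'ezout's theorem, $q$ takes almost every value at most $\poly\cdot\,\cB$ times on $\Gamma$, whatever $f$ is.
So the area swept out by $q$, divided among the $\cB$ starting points, is polynomial.
The Cauchy--Schwarz inequality converts this into a bound on the length of $q$ along a random ray.
We measure length in the metric $\abs{dq}/(1+\abs q)$, so the bound controls $\log(1+\abs q)$.

Taking for $q$ the coordinates and the inverse Jacobian determinant, we find that a random path has at most singly exponential size and condition number.
Polynomially many bits of precision therefore suffice.

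The passage from area to length is a classical device in the theory of multivalent functions \cite{Hay94}.
Dividing a B\'ezout bound among exponentially many pieces of a curve is also how Dedieu, Malajovich and Shub \cite{DMS05} bound the average curvature of central paths.

\subsection{Long steps at high precision}

The usual step size in rigorous path following is inverse polynomial in the condition number, and here this can be exponentially small.
But the derivatives $d^jx/dt^j$ are again rational functions of low degree on $\Gamma$, so the length bound applies to them too.
We can thus cut the path into polynomially many pieces, on each of which the first $M$ derivatives have almost constant magnitude.
On such a piece the Taylor polynomial of order $M$ has error exponentially small in $M$.
For a polynomially large $M$, this error outweighs the condition number, and a single step crosses a constant fraction of the piece.

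Cutting a curve according to its successive derivatives goes back to Yomdin \cite{Yom87}.
Higher-order predictors and a posteriori tests are used in practical path trackers \cite{TVV20,GL24}.
What we add is a polynomial bound on their number of steps for every target system.

\subsection{From one root to a decomposition}

A decomposition needs many roots that span a subspace.
Approximate roots that are found separately could be nearly dependent.
We therefore follow many paths along the \emph{same} ray and regard them as a single path of a larger system.
The roots of our start system are the factorizations of a fixed univariate polynomial, and a symmetry argument shows that polynomially many random ones span.
We then apply the length bound to the inverse of a determinant, which shows that the roots stay quantitatively independent up to the end of the path.

\section{Preliminaries}

We write $\poly(\cdot)$ for a fixed polynomial with absolute coefficients, which may change from one occurrence to the next.
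Algorithms may use these polynomials.
The norm $\norm\cdot$ is Euclidean for vectors and tensors and spectral for matrices, and $\sigma_r$ is the $r$-th largest singular value.
For a polynomial $A$, let $\norm A_1$ be the sum of the moduli of its coefficients.

A \emph{formula} is a tree of additions and multiplications whose leaves are variables or Gaussian integers in binary.
A formula of length $N$ computes a polynomial $A$ with $\deg A\le N$ and $\norm A_1\le2^N$.
It can be evaluated exactly in polynomial time on rational numbers and on truncated power series, and so can its partial derivatives.

\subsection{Homotopies and random paths}

A \emph{homotopy} is a tuple $h=(h_1,\dots,h_n)$ of polynomials in $\Z[\ii][x_1,\dots,x_n,t]$.
Put
\[
J=\partial h/\partial x,\qquad \Delta=\det J,\qquad \Gamma=\{(x,t)\in\C^{n+1}\mid h(x,t)=0,\ \Delta(x,t)\ne0\}.
\]
By the implicit function theorem, $\Gamma$ is a smooth algebraic curve, possibly reducible, and $t$ is a local coordinate at each of its points.
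Derivatives $q'$ and $q^{(j)}$ of functions on $\Gamma$ are taken with respect to $t$.

\begin{definition}\label{def:admissible}
Let $\cA\subseteq\Z^n$ be finite and nonempty.
The pair $(h,\cA)$ is \emph{$N$-admissible} if
\begin{enumerate}
\item $n\le N$, and $h$ is given by formulas of total length at most $N$;
\item every $a\in\cA$ satisfies $(a,0)\in\Gamma$ and $\norm a\le2^N$;
\item for all $E\ge1$, every polynomial in $\C[x,t]$ of degree at most $E$ has at most $NE\abs\cA$ isolated zeros on $\Gamma$.
\end{enumerate}
\end{definition}

An $N$-admissible pair is also $N'$-admissible for every $N'\ge N$.

The curve $\Gamma$ is obtained from a smooth projective curve by removing finitely many points.
Hence $t\colon\Gamma\to\C$ is a covering map over the complement of a finite set $\Sigma$.
For all but finitely many $\theta\in[0,2\pi)$, the ray $\{se^{\ii\theta}\mid s>0\}$ avoids $\Sigma$.
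For such $\theta$ and each $a\in\cA$, there is a unique continuous path $s\mapsto(x(s),se^{\ii\theta})\in\Gamma$, $s\in[0,1]$, with $x(0)=a$.
By uniqueness of lifts, different triples $(a,\theta,s)$ with $s>0$ give different points of $\Gamma$.

A \emph{random path} is obtained by choosing $a$ and $\theta$ uniformly and independently.
We write $q(s)$ for the value of a function $q$ at time $s$ on the path.
Derivatives in $s$ and in $t$ differ only by a factor of modulus one.

\begin{lemma}\label{lem:derivatives}
Let $(h,\cA)$ be $N$-admissible.
For $j\ge0$ there are tuples $A_j\in\Z[\ii][x,t]^n$, with entries of degree at most $\poly(N,j)$ and $1$-norm at most $2^{\poly(N,j)}$, that have the following property.
If $\Delta(y,\tau)\ne0$, then the local solution of $h(x,t)=h(y,\tau)$ through $(y,\tau)$ has $j$-th Taylor coefficient
\begin{equation}\label{eq:taylor}
c_j=\frac{A_j(y,\tau)}{j!\,\Delta(y,\tau)^{2j}}.
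\end{equation}
In particular $x^{(j)}=A_j/\Delta^{2j}$ on $\Gamma$.
For rational $(y,\tau)$, we can compute $c_0,\dots,c_M$ exactly in time polynomial in $N$, $M$ and the length of $(y,\tau)$.
\end{lemma}

\begin{proof}
Along the solution we have $d/dt=\Delta^{-1}\nabla$, where
$\nabla=\Delta\,\partial_t-\sum_l(\adj(J)\,\partial_th)_l\,\partial_{x_l}$.
So we may take $A_0=x$ and $A_{j+1}=\Delta\nabla A_j-2jA_j\nabla\Delta$.
The coefficients of $\nabla$ have degree at most $N^2$ and $1$-norm at most $2^{\poly(N)}$.
Each step therefore adds at most $2N^2$ to the degree and multiplies the $1$-norm by at most $(j+1)2^{\poly(N)}$.

For $j\ge1$, the vector $c_j$ equals $-J(y,\tau)^{-1}$ times the coefficient of $z^j$ in $h(c_0+\dots+c_{j-1}z^{j-1},\tau+z)$.
This computes the $c_j$ in turn, and \eqref{eq:taylor} bounds their length.
\end{proof}

Call $w\in\Z[\ii][x]$ \emph{$N$-bounded} if $\deg w\le N$ and $\norm w_1\le2^N$.

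\begin{lemma}\label{lem:start}
There is $s_0=2^{-\poly(N)}$ such that the following holds for every $N$-admissible pair and every $a\in\cA$.
The branch of $\Gamma$ through $(a,0)$ is holomorphic on $\abs t<4s_0$.
On this branch, $\norm{x-a}\le1$ and $\abs\Delta\ge1/2$, and $\abs{w}\ge1/2$ for every $N$-bounded $w$ with $w(a)\neq0$.
\end{lemma}

\begin{proof}
The number $\Delta(a,0)$ is a nonzero Gaussian integer.
By Cramer's rule, some $\beta=2^{\poly(N)}$ bounds $\norm{J(a,0)^{-1}}$.
We may assume that $h$, $J$, $\Delta$ and all $N$-bounded $w$ are $\beta$-Lipschitz on $\{\norm{x-a}\le1,\ \abs t\le1\}$.
Put $\rho=1/(4\beta^2)$ and $4s_0=\rho/(2\beta^2)$.
For $\abs t<4s_0$, Lemma~\ref{lem:ift} gives a zero of $h(\cdot,t)$ within $\rho$ of $a$ that is holomorphic in $t$.
At this zero, $\Delta$ and $w$ differ from their values at $(a,0)$ by at most $\beta(\rho+\abs t)\le1/2$.
\end{proof}

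\subsection{B\'ezout bounds}

\begin{theorem}[\cite{MS87,SW05,Ful98}]\label{thm:bezout}\leavevmode
\begin{enumerate}
\item Split $n$ variables into groups of sizes $n_1,\dots,n_k$.
Consider $n$ polynomials, the $i$-th of which has degree at most $e_{ij}$ in group $j$.
Their number of isolated common zeros in $\C^n$ is at most the \emph{B\'ezout number}, which is the coefficient of $\prod_j\alpha_j^{n_j}$ in $\prod_i\sum_je_{ij}\alpha_j$.
\item The zero set in $\mathbb P^n$ of $n$ forms of degrees $e_1,\dots,e_n$ has at most $\prod_ie_i$ irreducible components.
If all zeros are simple, there are exactly $\prod_ie_i$ of them.
\end{enumerate}
\end{theorem}

A \emph{block} is a homotopy of degree at most one in $t$, together with a grouping of its $x$-variables and degree bounds $e_{ij}$ that are all at least $1$.

\begin{lemma}\label{lem:ratio}
Suppose $h$ is a union of blocks that share $t$ and have disjoint $x$-variables, $n$ in total.
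Let $\cB$ be the product of their B\'ezout numbers.
Then every polynomial $Q$ of degree at most $E$ has at most $(n+1)E\cB$ isolated zeros on $\Gamma$.
\end{lemma}

\begin{proof}
Since $\Gamma$ is open in $\{h=0\}$, these zeros are isolated solutions of $h=Q=0$ in $\C^{n+1}$.
Set $e_{ij}=0$ across different blocks, and let $t$ form its own group.
By Theorem~\ref{thm:bezout}, their number is at most the coefficient of $\alpha_0\prod_j\alpha_j^{n_j}$ in
\[
E\Bigl(\alpha_0+\sum\nolimits_j\alpha_j\Bigr)\prod_{i=1}^n\Bigl(\alpha_0+\sum\nolimits_je_{ij}\alpha_j\Bigr).
\]
Taking $\alpha_0$ from the first factor contributes $E\cB$.
Suppose instead that we take $\alpha_0$ from the factor of equation $i$.
The block of $i$ is then one degree short, so the first factor must supply some $\alpha_j$ of that block.
For these $j$ we have $1\le e_{ij}$, so the contribution is at most $E\cB$.
\end{proof}

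Thus the third condition of Definition~\ref{def:admissible} holds as soon as $\abs\cA=\cB$ and $N\ge n+1$.

\section{Following a random path}\label{sec:tracking}

The following theorem is the common core of all our algorithms.

\begin{theorem}\label{thm:tracking}
Let $(h,\cA)$ be $N$-admissible and let $p\ge1$.
Algorithm~\ref{alg:track} receives $N$, $p$, $h$ and $a$, reads the leading bits of $\theta/2\pi$, and runs in time $\poly(N,p)$.
With probability at least $0.98$ over the random path, $\norm{x(1)}\le2^{\poly(N)}$ and the output $y$ satisfies $\norm{y-x(1)}\le2^{-p}$.
\end{theorem}

We use two facts about random paths, both proved in Section~\ref{sec:area}.
The first says that a path consists of few pieces that are almost polynomial.

\begin{proposition}\label{prop:flat}
There are integers $L=\poly(N)$ and $L'=\poly(N,M)$ with the following property.
For every $N$-admissible pair and every $M\ge9$, with probability at least $0.98$ a random path satisfies:
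\begin{enumerate}
\item $\norm{x(s)}\le2^L$ and $\abs{\Delta(s)}\ge2^{-L}$ for all $s\in[0,1]$;
\item $\norm{x^{(M)}(s)}\le2^{L'}$ for all $s\in[0,1]$;
\item $[0,1]$ can be divided into at most $L'$ intervals $I$ that are \emph{flat}, meaning that
\[
\frac{\abs I^M}{M!}\max_{s\in I}\norm{x^{(M)}(s)}\le2^{L-M}.
\]
\end{enumerate}
\end{proposition}

It is essential that $L$ does not depend on $M$.
The second fact is needed only for the tensor problems.

\begin{proposition}\label{prop:nonvanishing}
Let $(h,\cA)$ be $N$-admissible and let $w$ be $N$-bounded.
With probability at least $0.99$ over the random path, either $w(a)=0$ or $\abs{w(x(1))}\ge2^{-\poly(N)}$.
\end{proposition}

We now fix the parameters of the algorithm.
Let $L$ be as in Proposition~\ref{prop:flat}.
Choose a power of two $\beta=2^{\poly(N)}\ge100$ such that, on the region $\{\norm x\le2^L+1,\ \abs t\le2\}$, the maps $h$ and $J$ are $\beta$-Lipschitz and $\norm{J^{-1}}\le\beta$ wherever $\abs\Delta\ge2^{-L}$.
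Put $M=L+6\log_2\beta$, so that $2^{L-M}=\beta^{-6}$.
Take $L'$ for this $M$, and put $\ell=L'+1$ and $G=2(NM)^2$.
Finally, let the working precision be $b=p+\poly(N)$ for a sufficiently large polynomial.

\begin{algorithm}
\caption{Following one path with Taylor steps}\label{alg:track}
\textbf{Given:} a homotopy $h$, a starting point $a$ and an angle $\theta$.

\textbf{Find:} an approximation to $x(1)$.

\textbf{Algorithm:} Compute a rational $\tilde u$ within $2^{-b}$ of $u=e^{\ii\theta}$. Set $s=0$ and $y=a$. Repeat:
\begin{enumerate}
\item Let $\tau=s\tilde u$.
Apply the update $y\leftarrow y-J(y,\tau)^{-1}h(y,\tau)$ a total of $b$ times.
After each update, round $y$ to a fixed dyadic grid with error at most $2^{-b}$.
If $s=1$, output $y$.
\item Compute $c_0,\dots,c_{M-1}$ at $(y,\tau)$ by Lemma~\ref{lem:derivatives}, and let $Y(z)=\sum_{j<M}c_j(\tilde uz)^j$.
\item Find the largest $\sigma\in\{1,\frac12,\dots,2^{-\ell}\}$ such that $s+\sigma\le1$ and
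\[
\norm{h(Y(z),\tau+\tilde uz)}\le\beta^{-4}\qquad\text{for all }z\in\{0,\tfrac\sigma G,\tfrac{2\sigma}G,\dots,\sigma\}.
\]
\item Set $y\leftarrow Y(\sigma)$ and $s\leftarrow s+\sigma$.
\end{enumerate}
Abort if a step is undefined or if the time bound proved below is exceeded.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
Assume that the path satisfies the conclusions of Proposition~\ref{prop:flat}.
Write $J_s=J(x(s),su)$. Then $\norm{J_s^{-1}}\le\beta$, and
\begin{equation}\label{eq:quadratic}
\norm{h(x(s)+v,su)-J_sv}\le\beta\norm v^2\qquad\text{whenever }\norm v\le1.
\end{equation}
We show by induction that $\norm{y-x(s)}\le6\beta^{-3}$ at the start of every round.
This is clear for the first round.

\medskip\noindent\emph{Refinement.}
Let $v=y-x(s)$ have norm at most $6\beta^{-3}$.
Then $\norm{J(y,\tau)-J_s}\le\beta(\norm v+2^{-b})\le1/(2\beta)$, so $\norm{J(y,\tau)^{-1}}\le2\beta$.
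By \eqref{eq:quadratic} and the Lipschitz bounds,
\[
\norm{J(y,\tau)v-h(y,\tau)}\le2\beta\norm v^2+2\beta2^{-b}.
\]
After one rounded update, the error is therefore at most
\[
4\beta^2\norm v^2+5\beta^22^{-b}\le\tfrac12\norm v+5\beta^22^{-b},
\]
which is again at most $6\beta^{-3}$.
After step 1 the error is at most $11\beta^22^{-b}\le2^{-p}$.

The expressions \eqref{eq:taylor} with $j<M$ are $2^{\poly(N)}$-Lipschitz within distance $2^{-\poly(N)}$ of the path, because $\abs\Delta\ge2^{-L-1}$ there.
So by our choice of $b$, each coefficient of $Y$ is within $\beta^{-6}/M$ of the corresponding Taylor coefficient of $z\mapsto x(s+z)$.

\medskip\noindent\emph{Accepted steps stay near the path.}
Suppose $\sigma$ passes the test in step 3.
The residual $\rho(z)=h(Y(z),\tau+\tilde uz)$ is a polynomial of degree at most $NM$.
By Markov's inequality (Lemma~\ref{lem:markov}), $\max\norm{\rho'}\le(G/\sigma)\max\norm\rho$ on $[0,\sigma]$.
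Every point of this interval is within $\sigma/(2G)$ of a test point.
Hence $\max\norm\rho\le\beta^{-4}+\frac12\max\norm\rho$, that is, $\max\norm\rho\le2\beta^{-4}$.

Let $v(z)=Y(z)-x(s+z)$.
As long as $\norm{v(z)}\le1$, inequality \eqref{eq:quadratic} at time $s+z$ gives
\[
\norm{v(z)}\le\beta\bigl(2\beta^{-4}+\beta2^{-b}+\beta\norm{v(z)}^2\bigr)\le3\beta^{-3}+\beta^2\norm{v(z)}^2 .
\]
Since $\beta\ge100$, this rules out $\norm{v(z)}=6\beta^{-3}$.
The function $v$ is continuous and starts below this value, so $\norm{v(\sigma)}<6\beta^{-3}$.
This proves the inductive claim.

\medskip\noindent\emph{Flat steps are accepted.}
Suppose $[s,s+\sigma]$ is flat.
Taylor's theorem gives $\norm{v(z)}\le2^{L-M}+\beta^{-6}=2\beta^{-6}$ on $[0,\sigma]$.
Thus $\norm{\rho(z)}\le\beta(2\beta^{-6}+2^{-b})\le\beta^{-4}$, and $\sigma$ passes the test.

\medskip\noindent\emph{Number of rounds.}
By item 2 of Proposition~\ref{prop:flat}, every subinterval of $[0,1]$ of length $2^{-\ell}$ is flat.
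As $s$ is always a multiple of $2^{-\ell}$, step 3 always finds some $\sigma$.
Suppose $s$ lies in one of the flat intervals of item 3, at distance $\lambda$ from its right end.
If $\lambda<2^{-\ell}$, the next step leaves the interval.
Otherwise $\sigma\ge\lambda/2$, because subintervals of flat intervals are flat.
So each interval takes at most $\ell+2$ rounds, and there are at most $L'(\ell+2)+1=\poly(N)$ rounds in total.
Each round performs $\poly(N,p)$ operations on numbers of length $\poly(N,p)$.
\end{proof}

\section{Length and area}\label{sec:area}

Throughout this section $(h,\cA)$ is $N$-admissible and $s_0$ is as in Lemma~\ref{lem:start}.
For a rational function $q$, define its \emph{length} along a path by
\[
\operatorname{len}(q)=\int_{s_0}^1\frac{\abs{q'(s)}}{1+\abs{q(s)}}\,ds .
\]
This quantity bounds the total variation of $\ln(1+\abs q)$ on $[s_0,1]$.

\subsection{Length of a rational function on a random path}

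\begin{lemma}\label{lem:area}
Let $q=A/B$, where $A,B\in\C[x,t]$ have degree at most $E$ and $E\ge1$.
Let $\delta\in(0,1)$ and $\Lambda\ge3NE\ln(1/s_0)/\delta$.
Then
\[
\Pr\bigl\{B(s_0)\ne0,\ \ \ln(1+\abs{q(s_0)})\le\Lambda,\ \ \operatorname{len}(q)>\Lambda\bigr\}\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\Gamma_B$ be the union of the components of $\Gamma$ on which $B$ is not identically zero.
The function $q$ is meromorphic on $\Gamma_B$.
For $\omega\in\C$, put
\[
\chi(\omega)=\begin{cases}1/(1+\abs\omega)&\text{if }\ln(1+\abs\omega)\le3\Lambda,\\0&\text{otherwise.}\end{cases}
\]
Then $\int_\C\chi^2\le2\pi\cdot3\Lambda$.
Define the truncated length $W=\int_{s_0}^1\chi(q)\abs{q'}\,ds$ for paths in $\Gamma_B$, and $W=0$ for all other paths.
By Cauchy--Schwarz, paths in $\Gamma_B$ satisfy
\[
W^2\le\ln(1/s_0)\int_{s_0}^1\chi(q)^2\abs{q'}^2\,s\,ds .
\]
The form $s\,ds\,d\theta$ is the area element $d^2t$, and different triples $(a,\theta,s)$ give different points of $\Gamma$.
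Averaging over $a$ and $\theta$, and changing variables to $\omega=q$, we obtain
\[
\E W^2\le\frac{\ln(1/s_0)}{2\pi\abs\cA}\int_{\Gamma_B}\chi(q)^2\abs{q'}^2\,d^2t
=\frac{\ln(1/s_0)}{2\pi\abs\cA}\int_\C\chi(\omega)^2\,\nu(\omega)\,d^2\omega .
\]
Here $\nu(\omega)$ counts the points of $\Gamma$ with $B\ne0$, $q=\omega$ and $q'\ne0$.
These points are isolated zeros of $A-\omega B$, so $\nu(\omega)\le NE\abs\cA$.
It follows that
\[
\E W^2\le3\Lambda NE\ln(1/s_0)\le\delta\Lambda^2,
\]
and hence $\Pr\{W>\Lambda\}\le\delta$.

It remains to remove the truncation.
Suppose that $B(s_0)\neq0$, $\ln(1+\abs{q(s_0)})\le\Lambda$ and $W\le\Lambda$.
If $\ln(1+\abs q)$ reached $3\Lambda$, then the part of the path before the first such time would contribute at least $2\Lambda$ to $W$.
So this never happens, and $\operatorname{len}(q)=W\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonvanishing}]
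If $w(a)\ne0$, then $\abs{w(s_0)}\ge1/2$ by Lemma~\ref{lem:start}.
Apply Lemma~\ref{lem:area} to $q=1/w$ with $\delta=0.01$ and $\Lambda=\poly(N)$.
Outside an event of probability $0.01$, the condition $w(a)\ne0$ implies $\ln(1+1/\abs{w(x(1))})\le2\Lambda$.
\end{proof}

\subsection{Cutting the path into flat pieces}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
First apply Lemma~\ref{lem:area} to the functions $x_1,\dots,x_n$ and $1/\Delta$, with $\delta=0.01/(n+1)$.
They have degree at most $N^2$, and by Lemma~\ref{lem:start} their moduli are at most $2^N+1$ on $[0,s_0]$.
So for some $L=\poly(N)$ with $L>N$, the following holds with probability at least $0.99$:
\begin{equation}\label{eq:size}
1+\abs{x_l(s)}\le2^L/n\quad\text{and}\quad\abs{\Delta(s)}\ge2^{-L}\qquad\text{for all }l\in[n],\ s\in[0,1].
\end{equation}
This gives item 1.

Next consider the derivatives $x_l^{(j)}$ for $l\in[n]$ and $0\le j\le M$.
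By Lemma~\ref{lem:derivatives}, they are quotients of polynomials of degree $\poly(N,M)$ whose denominators do not vanish on $\Gamma$.
By Lemma~\ref{lem:start} and Cauchy's estimate,
\begin{equation}\label{eq:cauchy}
\norm{x^{(j)}(s)}\le j!\,(2^N+1)(2s_0)^{-j}\qquad\text{for }s\in[0,s_0].
\end{equation}
Apply Lemma~\ref{lem:area} to each of these functions with $\delta=0.01/(n(M+1))$.
With probability at least $0.99$,
\begin{equation}\label{eq:total}
\sum_{l=1}^n\sum_{j=0}^M\operatorname{len}\bigl(x_l^{(j)}\bigr)\le\poly(N,M).
\end{equation}
Together with \eqref{eq:cauchy}, this gives item 2.

For item 3, note that $[0,s_0]$ is flat by \eqref{eq:cauchy}.
Divide $[s_0,1]$ into $\poly(N,M)$ intervals, each of which contributes at most $1/4$ to the sum in \eqref{eq:total}.
Fix such an interval $I$ and a coordinate $l$, and let $\kappa_j=\max_I(1+\abs{x_l^{(j)}})$.
For $j<M$, the bound on the length of $x_l^{(j)}$ gives
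\[
\int_I\abs{x_l^{(j+1)}}\,ds\le\kappa_j/4 .
\]
The bound on the length of $x_l^{(j+1)}$ gives $1+\abs{x_l^{(j+1)}}\ge e^{-1/4}\kappa_{j+1}$ everywhere on $I$.
Since $\abs I\le1\le\kappa_j$, these combine to
\[
\abs I\,\kappa_{j+1}\le e^{1/4}\bigl(\abs I+\kappa_j/4\bigr)\le2\kappa_j .
\]
Hence $\abs I^M\kappa_M\le2^M\kappa_0$.
Using $M!\ge4^M$ for $M\ge9$, together with \eqref{eq:size}, we get $\abs I^M\kappa_M/M!\le2^{L-M}/n$.
Summing over the coordinates shows that $I$ is flat.
\end{proof}

\section{Homogeneous systems and eigenvectors}\label{sec:systems}

The conclusions of Theorems~\ref{thm:subspace}, \ref{thm:eigen} and~\ref{thm:forms} can be checked exactly in polynomial time.
(For Theorem~\ref{thm:subspace}, the check is whether a rational matrix is positive semidefinite.)
It therefore suffices to give procedures that succeed with constant probability, and to repeat them until the check passes.
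In each application below, $N$ is polynomial in the input length and $\log(1/\e)$.

\subsection{Homogeneous systems}

\begin{proof}[Proof of Theorem~\ref{thm:forms}]
Let $g_i=\prod_{j=1}^{e_i}(x_i-jx_0)$ and $K=2\max_i(e_i+1)!/\e$. Put
\[
h_i(x,t)=g_i(1,x)+tKf_i(1,x),\qquad\cA=[e_1]\times\dots\times[e_n].
\]
The points of $\cA$ are simple roots of $h(\cdot,0)$, and $\abs\cA$ is the B\'ezout number.
By Lemma~\ref{lem:ratio}, the pair is $N$-admissible.

Let $\hat v$ be the unit vector in the direction of $(1,x(1))$.
By homogeneity, $g_i(\hat v)+e^{\ii\theta}Kf_i(\hat v)=0$, so
\[
\abs{f_i(\hat v)}\le\norm{g_i}_1/K=(e_i+1)!/K\le\e/2 .
\]
Run Algorithm~\ref{alg:track} and output $v=(1,y)$.
Normalization is $1$-Lipschitz outside the open unit ball, and $f_i$ is $2^{\poly(N)}$-Lipschitz on the unit ball.
So for a suitable $p=\poly(N)$, Theorem~\ref{thm:tracking} shows that $v$ is a correct output with probability at least $0.98$.
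\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forward}]
Apply Theorem~\ref{thm:forms} with an accuracy $\eta$ to be chosen, and scale its output $v$ to unit length.
Then $v$ is an exact root of the forms $\tilde f_i(x)=f_i(x)-f_i(v)(v^*x)^{e_i}$.

All roots of $f$ are simple, so there are $\cB=\prod_ie_i$ of them.
For a unit root $\zeta$, Euler's identity shows that the Jacobian at $\zeta$ annihilates $\zeta$.
Hence the map $y\mapsto f(\zeta+y)$ on $\zeta^\perp$ satisfies the hypotheses of Lemma~\ref{lem:ift} with $\beta=\mu H$, where $\log H$ is polynomial in the input length.
Let $\rho_0=1/(4\beta^2)$.
By the uniqueness in that lemma, distinct roots of $f$ are at angle more than $\arctan\rho_0\ge\rho_0/2$.

Put $\rho=\min\{\e,\rho_0/10\}$.
We can choose $\eta$, with $\log(1/\eta)$ polynomial in the input length, $\log\mu$ and $\log(1/\e)$, so that Lemma~\ref{lem:ift} gives a simple root of $\tilde f$ within angle $\rho$ of each root of $f$.
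These $\cB$ roots are distinct, so by Theorem~\ref{thm:bezout} they are all the roots of $\tilde f$.
Thus $v$ is one of them.
\end{proof}

\subsection{Eigenvectors}

\begin{proof}[Proof of Theorem~\ref{thm:eigen}]
After clearing denominators we may assume that $T$ has entries in $\Z[\ii]$.
Let $K=2/\e$ and
\[
h_i(x,t)=x_i^2-x_i+tK\,T(x,x)_i,\qquad\cA=\{0,1\}^d .
\]
This pair is $N$-admissible by Lemma~\ref{lem:ratio}.
Apply Proposition~\ref{prop:nonvanishing} to $w=\sum_ix_i$, which vanishes at only one point of $\cA$.
With probability at least $0.47$, Algorithm~\ref{alg:track} succeeds and $\norm{x(1)}\ge2^{-\poly(N)}$.
In that case $\hat v=x(1)/\norm{x(1)}$ satisfies
\[
e^{\ii\theta}K\,T(\hat v,\hat v)=\hat v/\norm{x(1)}-(\hat v_1^2,\dots,\hat v_d^2).
\]
So $\dist(T(\hat v,\hat v),\C\hat v)\le1/K=\e/2$.
This distance is an $O(\norm T)$-Lipschitz function of the unit vector $\hat v$.
Hence $v=y$ is a correct output for a suitable $p=\poly(N)$.
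\end{proof}

\section{Decomposition of tensors with one long mode}\label{sec:decomposition}

Put $n_j=d_j-1$.
We identify $V$ with the space of polynomials $F(Z_1,\dots,Z_k)$ of degree at most $n_j$ in $Z_j$, where the monomials form an orthonormal basis.
Let $x\in\C^m$ list the non-leading coefficients of monic polynomials $\varphi_1,\dots,\varphi_k$ of degrees $n_1,\dots,n_k$.
Then
\[
X(x)=\varphi_1(Z_1)\cdots\varphi_k(Z_k)
\]
is a rank-one tensor, and it has degree one in each of the $k$ groups of variables.

\subsection{A start system whose random roots span}

For $i\in[m+1]$, define the linear functional $g_i(F)=F(i,\dots,i)$.
These functionals are linearly independent, because $F(Z,\dots,Z)$ ranges over all polynomials of degree at most $m$.
For a set $\Theta\subset[m+1]$ of size $m$, let $V_\Theta$ be the common kernel of the $g_i$ with $i\in\Theta$.
Its dimension is $D-m$.

\begin{lemma}\label{lem:span}
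The system $\{g_i(X(x))=0\}_{i\in\Theta}$ has $m!/\prod_jn_j!$ roots, which is its B\'ezout number.
All roots are simple and have integer coordinates of modulus at most $(m+2)!$.
For every proper subspace $U$ of $V_\Theta$, a uniformly random root $a$ satisfies $\Pr\{X(a)\notin U\}\ge1/D$.
\end{lemma}

\begin{proof}
The equations say that $\prod_j\varphi_j(Z)=\prod_{i\in\Theta}(Z-i)$.
So the roots correspond to ordered partitions $(\Theta_1,\dots,\Theta_k)$ of $\Theta$ with $\abs{\Theta_j}=n_j$, through $\varphi_j=\prod_{i\in\Theta_j}(Z-i)$.
A kernel vector of the Jacobian consists of polynomials $\dot\varphi_j$ of degree less than $n_j$ that vanish on $\Theta_j$.
Such polynomials are zero, so the roots are simple.

For the last claim, fix a partition with polynomials $\varphi_j$.
The polynomial $\varphi_j$ and the quotients $\varphi_j/(Z-i)$ for $i\in\Theta_j$ form a basis of the $j$-th factor of $V$.
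Their products form a basis of $V$.
It is indexed by \emph{selections}, where a selection consists of a set $I\subseteq[k]$ and one element $i_j\in\Theta_j$ for each $j\in I$.
Exactly $D-m$ selections have $\abs I\ne1$.

For each of these selections, form a new partition by permuting the selected elements cyclically among the parts indexed by $I$.
If part $j$ gives up $i$ and receives $i'\neq i$, then its polynomial becomes
\[
\varphi_j\cdot\frac{Z-i'}{Z-i}=\varphi_j+(i-i')\,\frac{\varphi_j}{Z-i}.
\]
So the new tensor $X$ is a nonzero multiple of the basis vector of the selection, plus a combination of basis vectors with smaller sets $I$.
By this triangularity, the $D-m$ new tensors are linearly independent.
They therefore form a basis of $V_\Theta$, and at least one of them lies outside $U$.

Now apply a uniformly random permutation of $\Theta$ to all $D-m$ partitions at once.
The result is a family of the same kind, so it still has a member outside $U$.
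Each single member is a uniformly random partition.
Thus $(D-m)\Pr\{X(a)\notin U\}\ge1$.
\end{proof}

\subsection{Rank-one bases of subspaces}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
Let $m'=D-r\le m$ be the codimension of $S$.
If $m'=0$ we output the standard basis, so assume $m'\ge1$.
Compute an $m'\times D$ matrix $f$ over $\Z[\ii]$ with kernel $S$, and call its rows $f_1,\dots,f_{m'}$.
Let $g$ be the matrix with rows $g_1,\dots,g_{m'}$.
Since $\det(ff^*)$ is a positive integer, we can compute an integer $K\ge4\norm g/(\e\,\sigma_{m'}(f))$ of polynomial length.

\medskip\noindent\emph{The homotopy.}
For each $l\in\{m'+1,\dots,m+1\}$, take $100(m+1)D^2$ copies of the following block, each with its own $m$ variables:
\begin{align*}
g_i(X(x))+tKf_i(X(x))&=0&&\text{for }1\le i\le m',\\
g_i(X(x))&=0&&\text{for }m'<i\le m+1,\ i\ne l .
\end{align*}
Let $h$ be the union of all these blocks and let $R$ be their number.
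Let $\cA$ be the product of their sets of roots at $t=0$.
We can sample uniformly from $\cA$ by choosing a random partition for each block.
By Lemmas~\ref{lem:ratio} and~\ref{lem:span}, the pair $(h,\cA)$ is $N$-admissible, where $N$ is polynomial in the input length and $\log(1/\e)$.
From now on, $x$ denotes the variables of all blocks, and $\bX(x)$ is the $D\times R$ matrix whose columns are their rank-one tensors.

\medskip\noindent\emph{The columns span at the start.}
Fix $l$.
By Lemma~\ref{lem:span}, the expected number of independent random roots needed to span $V_{[m+1]\setminus\{l\}}$ is at most $D^2$.
So with probability at least $0.99$ over $a$, the blocks of type $l$ span this space for every $l$.
As the $g_i$ are linearly independent, the sum of these spaces is $\ker g$.
Hence $\bX(a)$ has rank $r$ with probability at least $0.99$.

\medskip\noindent\emph{The columns span at the end.}
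Consider $w(x)=\det(U_1\bX(x)U_2)$, where $U_1$ and $U_2$ are $r\times D$ and $R\times r$ matrices with entries in $[200D]$.
If $\bX(a)$ has rank $r$, then $w(a)$ is a nonzero polynomial of degree $2r$ in these entries.
By the Schwartz--Zippel lemma and averaging, there is a fixed choice of $U_1,U_2$ for which $\Pr\{w(a)\ne0\}\ge0.98$.
This choice is used only in the analysis.

Enlarge $N$ polynomially so that $w$ is $N$-bounded.
Apply Proposition~\ref{prop:nonvanishing} and Theorem~\ref{thm:tracking}.
With probability at least $0.95$, Algorithm~\ref{alg:track} succeeds, $\norm{x(1)}\le2^{\poly(N)}$ and $\abs{w(x(1))}\ge2^{-\poly(N)}$.
Write $\bX_1=\bX(x(1))$.
Since $\abs{w(x(1))}\le(\norm{U_1}\norm{U_2})^r\norm{\bX_1}^{r-1}\sigma_r(\bX_1)$, there is $\gamma=2^{-\poly(N)}$ with
\begin{equation}\label{eq:gamma}
\sigma_r(\bX_1)\ge\gamma\qquad\text{and}\qquad\norm{\bX_1}\le1/\gamma .
\end{equation}
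Note that $\gamma$ does not depend on the tracking precision $p$.

All columns of $\bX_1$ lie in the kernel $S'$ of the same matrix $f'=f+g/(Ke^{\ii\theta})$.
By the choice of $K$, we have $\sigma_{m'}(f')\ge\sigma_{m'}(f)/2$.
So $\dim S'=r$, and every $v\in S$ satisfies
\begin{equation}\label{eq:close}
\dist(v,S')\le\frac{\norm{f'v}}{\sigma_{m'}(f')}\le\frac{2\norm g\norm v}{K\sigma_{m'}(f)}\le\frac\e2\norm v .
\end{equation}

\medskip\noindent\emph{Selecting a basis.}
Put $\gamma'=(\gamma^2/(4\sqrt R))^r$.
Choose $p=\poly(N)$ so that the output $y$ of Algorithm~\ref{alg:track} satisfies $\norm{\bX(y)-\bX_1}\le\e\gamma'/4$.
Select $r$ columns of $\bX(y)$ one at a time, always taking a column that is farthest from the span of the earlier ones.
Output these columns.
They are rank-one tensors with rational entries.

By \eqref{eq:gamma}, each selected column is at distance at least $\sigma_r(\bX(y))/\sqrt R\ge\gamma/(2\sqrt R)$ from the span of the earlier ones.
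The product of these distances is the product of the singular values of the selected submatrix $B$.
As $\norm B\le2/\gamma$, we get $\sigma_r(B)\ge\gamma'$.
The corresponding submatrix $B'$ of $\bX_1$ then has $\sigma_r(B')\ge\gamma'/2$, so its columns form a basis of $S'$.

For $v\in S$, write the orthogonal projection of $v$ onto $S'$ as $B'\lambda$.
Then $\norm\lambda\le2\norm v/\gamma'$, and \eqref{eq:close} gives
\[
\norm{v-B\lambda}\le\frac\e2\norm v+\norm{B-B'}\norm\lambda\le\e\norm v.\qedhere
\]
\end{proof}

\subsection{Reaching the generic rank}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
The $c$ slices of $T$ span a subspace of $V$ of dimension at most $\min\{c,D\}\le r$.
Extend it to a subspace $S$ of dimension $r$.
Since $r\ge D-m$, Theorem~\ref{thm:subspace} applies and yields rank-one tensors $B_1,\dots,B_r$.
Projecting each slice onto their span gives vectors $z_1,\dots,z_r\in\C^c$ with
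\[
\Bigl\lVert T-\sum\nolimits_{i=1}^rB_i\otimes z_i\Bigr\rVert\le\e\norm T .
\]
As $T$ and $\e$ are arbitrary, this also shows that the generic rank is at most $r$.

It remains to show that, for $c>\frac m{m+1}D-m$, the tensors of rank less than $r$ lie in a proper algebraic subset.
If $c\ge D-m$, then $r=\min\{c,D\}$, and the $D\times c$ flattening of such a tensor does not have full rank.
If $c<D-m$, then $r=D-m$.
The rank-one tensors in $V\otimes\C^c$ form a variety of dimension $m+c$, so the tensors of rank less than $r$ lie in a variety of dimension at most $(D-m-1)(m+c)$.
This is less than $Dc$ exactly when $c>\frac m{m+1}D-m$.
In both cases, a tensor outside the subset has positive distance from all sums of fewer than $r$ rank-one terms.
\end{proof}

\appendix
\section{Toolbox}

\begin{lemma}[Persistence of a simple zero]\label{lem:ift}
Let $F,\tilde F\colon\C^n\to\C^n$ be polynomial maps with Jacobian matrices $F',\tilde F'$.
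Let $\beta\ge1$ and $0<\rho\le1/(4\beta^2)$.
Suppose that $F(a)=0$ and $\norm{F'(a)^{-1}}\le\beta$.
Suppose also that on the ball of radius $1$ around $a$, the map $F'$ is $\beta$-Lipschitz and
\[
\norm{\tilde F-F}\le\frac\rho{2\beta},\qquad\norm{\tilde F'-F'}\le\frac1{4\beta}.
\]
Then $\tilde F$ has exactly one zero within distance $\rho$ of $a$, and this zero is simple.
If $\tilde F$ depends holomorphically on a parameter, then so does the zero.
\end{lemma}

\begin{proof}
Consider $\psi(x)=x-F'(a)^{-1}\tilde F(x)$ on the closed ball of radius $\rho$ around $a$.
There $\norm{\psi'}\le\beta(\beta\rho+1/(4\beta))\le1/2$, so $\tilde F'$ is invertible.
Moreover $\norm{\psi(a)-a}\le\rho/2$.
Thus $\psi$ is a contraction of the ball into itself.
Its unique fixed point is the uniform limit of the iterates starting at $a$, and these iterates are holomorphic in the parameter.
\end{proof}

\begin{lemma}[Markov's inequality]\label{lem:markov}
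If $\rho\colon[0,\sigma]\to\C^n$ is a polynomial of degree at most $E$, then $\max\norm{\rho'}\le(2E^2/\sigma)\max\norm\rho$.
\end{lemma}

\begin{proof}
For real scalar polynomials this is the classical inequality of A.~A.~Markov.
Apply it to $\operatorname{Re}(v^*\rho)$ for every unit vector $v$.
\end{proof}

\end{document}
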